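\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ev}{\mathbf{E}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\parskip=\medskipamount
\begin{document}

\begin{titlepage}
\begin{center}
{\Large\bf The Effective Length of Bagging:\\[4pt]
Sharp Truncation of von Mises Expansions}\\[24pt]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\begin{abstract}
Bagging replaces a statistic by its average over resamples of size $M$.
Buja and Stuetzle showed that the resulting functional has an exact von
Mises expansion with $M+1$ terms, and they proposed this length as a
measure of how much bagging smooths.

We determine how many terms are needed. At the empirical distribution of
$N$ observations, under a second moment condition only, the worst-case
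answer is $N\ell(M/N)$ up to an additive logarithm, for an explicit
function $\ell$ and all $M$ and $N$. This is asymptotically $2eM^2/N$
when $\sqrt N\ll M\ll N$, and about $0.97N$ when $M=N$. Above a critical
ratio $M/N\approx1.24$ no term can be spared. We also find the shortest
expansion that approximates a bounded bagged functional at all
distributions at once. On a sample space of $d$ points and at accuracy
$\eps$, its worst-case length is of exact order
$\min\{M,\sqrt{M(d+\log(1/\eps))}\}$.
\end{abstract}
\end{titlepage}

\section{Notation and Assumptions for Shortening the Expansion of a Bagged Functional}

Let $\theta(x_1,\ldots,x_M)$ be a measurable, symmetric, real statistic on
a standard Borel sample space, for instance a statistical functional
evaluated at an empirical measure. Bagging (Breiman 1996), in the form
given to it by Buja and Stuetzle (2016), turns it into the functional
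\[
\theta^B_M(G)=\int\theta\,dG^{\otimes M}.
\]
Fix a distribution $F$. Write $\mu_j(x_1,\ldots,x_j)$ for the integral of
$\theta$ against $F$ in the other $M-j$ arguments, and
$\alpha_j(x_1,\ldots,x_j)=\int\mu_j\,d\bigotimes_{i\le j}(\delta_{x_i}-F)$
for the ANOVA terms of $\theta$. The main theorem of Buja and Stuetzle
(2016) is that the von Mises expansion around $F$ has length $M+1$:
\begin{equation}\label{BS}
\theta^B_M(G)=\sum_{j=0}^M\binom Mj\int\alpha_j\,dG^{\otimes j}
=\sum_{j=0}^M\binom Mj\int\mu_j\,d(G-F)^{\otimes j}.
\end{equation}
This identity says nothing about the size of the terms. Our aim is to
replace $M+1$ by the number of terms that matter.

The case of most statistical interest is $G=F_N$, the empirical measure of
$Y_1,\ldots,Y_N$ drawn i.i.d.\ from $F$. Denote the terms, and the
remainder left by an expansion of length $k$, by
\[
V_j=\binom Mj\int\mu_j\,d(F_N-F)^{\otimes j},\qquad
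R_k=\theta^B_M(F_N)-\sum_{j<k}V_j .
\]
We write $\|\cdot\|$ for $L^2$ norms. Our only assumption is the usual
moment condition for V-statistics (Serfling 1980, chap.~6), normalized to
fix a scale: for $X_1,X_2,\ldots$ i.i.d.\ from $F$,
\begin{equation}\label{mom}
\Ev\theta(X_{i_1},\ldots,X_{i_M})^2\le1
\quad\text{for all indices $i_1,\ldots,i_M$, distinct or not.}
\end{equation}
Every statistic bounded by $1$ qualifies, however unstable. The worst-case
remainder and the {\em effective length} are
\[
\calE_k=\sup_{\theta,F}\|R_k\|,\qquad
L_\eps(M,N)=\min\{k\ge1:\calE_k\le\eps\},
\]
the supremum being over all sample spaces and all pairs obeying
\eqref{mom}. In this language \eqref{BS} says that $\calE_{M+1}=0$, so
that $L_\eps\le M+1$. Theorems~1 and~2 give upper and lower bounds for
$\calE_k$, and Theorem~3 determines $L_\eps$ up to an additive logarithm.
Theorem~4 treats approximation uniformly in $G$.

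Earlier work on $\theta^B_M(F_N)$ with growing $M$ has concentrated on the
linear term. Shieh (1994) and Zhou, Mentch and Hooker (2021) compare
$\theta^B_M(F_N)$ with the U-statistic of the same kernel when
$M=o(N^{1/4})$. Lam and Qian (2018) reach $M=O(N^\gamma)$, $\gamma<1/2$,
for kernels arising in stochastic optimization. The result closest to
Theorem~1 is Lemma~3 of Major (2005). It says that for atomless $F$ and
$j\le N$, the integral of $f$ against $(F_N-F)^{\otimes j}$ {\em with the
diagonals removed} has norm at most $(Cj/N)^{j/2}\|f\|$, with an
unspecified constant $C$. This already points to the scale $M^2/N$. To
locate the threshold we must keep the diagonals and find the exact
exponential rate for every ratio $j/N$.

Other lines of work measure the smoothing differently. Soloff, Barber and
Willett (2024) and Barber and Samworth (2026) bound the effect of
perturbing the data. Su et al.\ (2026) study the attenuation of ANOVA
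components under resampling without replacement, and Zhou et al.\ (2021)
handle larger $M$ by passing to a new kernel that depends on $N$. The
ANOVA expansion built on that kernel is not the von Mises expansion, and
our lower bounds make no claim about it.

Below, $(M)_j=M(M-1)\cdots(M-j+1)$, and $[z^j]$ extracts the coefficient
of $z^j$. The letters $a$ and $C$ denote positive constants that may change
from line to line. They are absolute unless we say otherwise, and $\asymp$
means equality up to such factors.

\section{Preliminaries 1: A Generating Function for the von Mises Terms}

Treat $F$ and $\delta_i=\delta_{Y_i}$ as commuting symbols. If $g$ is a
symmetric function of $j$ arguments and $P$ a homogeneous polynomial of
degree $j$ in these symbols, let $\langle g,P\rangle$ be the integral of
$g$ against $P$, each monomial being read as a product measure. Since
$N(F_N-F)=\sum_i\delta_i-NF$,
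\begin{equation}\label{gen}
V_j=\frac{(M)_j}{N^j}\Big\langle\mu_j,\;[z^j]\,e^{-NzF}\prod_{i=1}^Ne^{z\delta_i}\Big\rangle .
\end{equation}
We will split each exponential as
\[
e^{z\delta_i}=(1+z\delta_i)+q(z\delta_i),\qquad q(z)=e^z-1-z .
\]
The second part carries the repeated occurrences of $Y_i$. The present
section deals with the first part.

Let $g\in L^2(F^{\otimes u})$ be symmetric, let $0\le n\le N$, and put
\[
W=\Big\langle g,\;[z^u]\,e^{-NzF}\prod_{i=1}^n(1+z\delta_i)\Big\rangle .
\]
We claim that for every $r>0$
\begin{equation}\label{off}
\|W\|\le\sqrt{u+1}\;\|g\|\;r^{-u}\max_{|z|=r}\big|e^{-Nz}(1+z)^n\big| .
\end{equation}
For $u=0$ this is the maximum principle, so let $u\ge1$. Let $g_\nu$ be the
ANOVA terms of $g$. Substituting $1+z\delta_i=(1+zF)+z(\delta_i-F)$ gives
\[
W=\sum_{\nu\le\min(u,n)}b_\nu\sum_{i_1<\cdots<i_\nu\le n}g_\nu(Y_{i_1},\ldots,Y_{i_\nu}),
\qquad b_\nu=[z^{u-\nu}]\,e^{-Nz}(1+z)^{n-\nu}.
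\]
By orthogonality of the ANOVA terms (Hoeffding 1948, Efron and Stein 1981),
\begin{equation}\label{orth}
\|W\|^2=\sum_\nu b_\nu^2\binom n\nu\|g_\nu\|^2,\qquad
\|g\|^2=\sum_\nu\binom u\nu\|g_\nu\|^2 .
\end{equation}
Fix $\nu$ and put $p=\nu/u$. Cauchy's inequality provides a complex $y$
with $|y|^2=(1-p)r^2$ and
\[
b_\nu^2\,\big((1-p)r^2\big)^{u-\nu}\le e^{-2N\re y}\,|1+y|^{2(n-\nu)} .
\]
(For $\nu=u$ both sides are $1$.) Multiply by $\binom n\nu(pr^2)^\nu$ and
bound one term of a binomial sum by the whole sum:
\[
b_\nu^2\binom n\nu p^\nu(1-p)^{u-\nu}r^{2u}
\le e^{-2N\re y}\big(|1+y|^2+pr^2\big)^n
=\big|e^{-Nz}(1+z)^n\big|^2,
\]
where $|z|=r$ and $\re z=\re y$. As $\nu$ is the mode of the binomial law
with parameters $u$ and $p$, we have
$\binom u\nu p^\nu(1-p)^{u-\nu}\ge1/(u+1)$. Comparing the two sums in
\eqref{orth} term by term now proves \eqref{off}.

\section{Preliminaries 2: An Extremal Problem on the Circle}

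The size of the remainder will be governed by
\begin{equation}\label{H}
H(r)=\max_{|z|=r}|e^{-z}|\,\big(|1+z|+q(r)\big),\qquad r>0 .
\end{equation}
This function is elementary. In terms of $v=|1+z|\in[\,|1-r|,1+r]$ we have
$\re z=(v^2-1-r^2)/2$, so the logarithm of the maximand is
$(1+r^2-v^2)/2+\log(v+q(r))$. It is concave in $v$, and stationary where
$v(v+q(r))=1$, that is, at
\[
v(r)=\tfrac12\big(\sqrt{q(r)^2+4}-q(r)\big)<1 .
\]
This point is feasible if and only if $|1-r|\,(|1-r|+q(r))\le1$. For
$r\le1$ the condition holds because $(1-r)e^r\le1$. For $r>1$ it means
$r\le\bar r$, where $\bar r>1$ solves $(\bar r-1)(e^{\bar r}-2)=1$. Beyond
$\bar r$ the maximum is at $z=-r$. Thus, with $v=v(r)$,
\begin{equation}\label{Hexp}
\begin{array}{lll}
\log H=\tfrac12(1+r^2-v^2)-\log v,\quad & H'/H=r+v\,(e^r-1)\quad & (r\le\bar r),\\[4pt]
\log H=r+\log(e^r-2), & H'/H=1+e^r/(e^r-2)\quad & (r\ge\bar r).
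\end{array}
\end{equation}
The derivatives agree at $\bar r$, so $H$ is continuously differentiable.

For $|\eta|=|\omega|=1$ consider the entire function
\begin{equation}\label{h}
h_{\eta,\omega}(z)=e^{-z}\big(1+z+\eta\,q(\bar\omega z)\big).
\end{equation}
Clearly $H(r)$ is the maximum of $|h_{\eta,\omega}(z)|$ over $\eta$,
$\omega$ and $|z|=r$. By Hadamard's three circles theorem, $\log H$ is
convex in $\log r$, so
\[
\kappa(r)=rH'(r)/H(r)
\]
is nondecreasing. It is strictly increasing, being analytic and nonconstant
on each of the two pieces in \eqref{Hexp}. We also read off that
\begin{equation}\label{asy}
\begin{array}{lll}
\log H(r)=r^2+O(r^3),\quad&\kappa(r)=2r^2+O(r^3)\quad&(r\to0),\\[2pt]
\log H(r)\sim2r,&\kappa(r)\sim2r&(r\to\infty).
\end{array}
\end{equation}
Hence $\kappa\asymp\log H\asymp\min(r,r^2)$, and $\kappa$ has an inverse
function $\rho$ on $(0,\infty)$ with $\rho(s)\asymp\max(s,\sqrt s)$. We fix
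constants $a_0>0$ and $A>1$ such that
\begin{equation}\label{const}
\log H(r)\ge2a_0\,\kappa(r),\qquad \rho(As)\ge2\rho(s)\qquad(r,s>0).
\end{equation}
Convexity gives
\begin{equation}\label{J}
J(x):=\inf_{r>0}\{\log H(r)-x\log r\}=-\int_0^x\log\rho(s)\,ds ,
\end{equation}
the infimum being attained at $r=\rho(x)$ when $x>0$. The benchmark for the
remainder is
\begin{equation}\label{B}
B_k=\frac{(M)_k}{N^k}\,\inf_{r>0}\frac{H(r)^N}{r^k}=\frac{(M)_k}{N^k}\,e^{NJ(k/N)} .
\end{equation}
Note that $B_0=1$, and $B_k=0$ for $k>M$.

A crude bound is also useful. For $r\le1$ we have $1-v^2=vq\le q$ and
$-\log v=\operatorname{arsinh}(q/2)\le q/2$, so
\begin{equation}\label{small}
\log H(r)\le r^2/2+q(r)\qquad(r\le1).
\end{equation}
Since $H(r)\le e^{2r}$ always, $\log H(r)\le2r^2$ for all $r$. The choice
$r^2=x/4$ yields
\begin{equation}\label{crude}
J(x)\le\frac x2\log\frac{4e}x,\qquad B_k\le\Big(\frac{4eM^2}{kN}\Big)^{k/2}.
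\end{equation}

\section{A Warm-Up Exercise: Statistics That See Only Ties}\label{ties}

For one family of statistics the terms can be computed exactly. Take
complex numbers $\zeta_n$ with $\zeta_0=\zeta_1=1$ and $|\zeta_n|\le1$. Let
$\theta(x_1,\ldots,x_M)$ be the product of the $\zeta_{n(x)}$ over the
distinct values $x$ among the arguments, $n(x)$ being the multiplicity of
$x$. Let $F$ be atomless. Then the $Y_i$ are almost surely distinct, and
arguments integrated against $F$ create no ties. Therefore
$\langle\mu_j,F^{n_0}\prod_i\delta_i^{n_i}\rangle=\prod_{i\ge1}\zeta_{n_i}$,
and \eqref{gen} becomes
\begin{equation}\label{tie}
V_j=\frac{(M)_j}{N^j}\,[z^j]\,h(z)^N\quad\text{a.s.},\qquad
h(z)=e^{-z}\sum_{n\ge0}\zeta_n\frac{z^n}{n!}.
\end{equation}
Call such a function $h$ {\em admissible}. We will use three facts.

First, $h_{\eta,\omega}$ is admissible, with $\zeta_n=\eta\bar\omega^n$ for
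$n\ge2$. Second, if $h$ is admissible and $0\le\lambda\le1$, then so is
$h(\lambda z)$: its sequence consists of the averages
$\sum_m\binom nm\lambda^m(1-\lambda)^{n-m}\zeta_m$. Third, complex values
do no harm. Since $R_k$ is a.s.\ constant, the real part of a suitable
unimodular multiple of $\theta$ is a real statistic, bounded by $1$, with
the same value of $|R_k|$.

As an example take $\zeta_n=-1$ for $n\ge2$, so that $\theta$ is the parity
of the number of repeated values. Then $h(z)=1-z^2+O(z^3)$, and
\[
V_1=0,\qquad V_2=-\frac{M(M-1)}N,\qquad V_{2m}\sim\frac{(-M^2/N)^m}{m!}
\]
for fixed $m$ as $M,N\to\infty$. These are the terms of the series for
$\exp(-M^2/N)$, which become small only when $m$ exceeds $eM^2/N$. One is
led to guess a length of $2eM^2/N$. The next two sections prove that the
guess is right for $\sqrt N\ll M\ll N$ and find what replaces it for larger
$M$.

\section{The Remainder of the von Mises Expansion}

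We begin with the upper bound. In \eqref{gen}, choose the set $S$ of
indices that contribute $q(z\delta_i)$, and their multiplicities
$n_i\ge2$. The bracket in \eqref{gen} becomes
\[
\sum_S\;\sum_{(n_i)_{i\in S}}\frac1{\prod n_i!}
\Big\langle g,\;[z^u]\,e^{-NzF}\prod_{i\notin S}(1+z\delta_i)\Big\rangle,
\qquad u=j-\sum_{i\in S}n_i\ge0,
\]
where $g$ is $\mu_j$ with $n_i$ arguments frozen at $Y_i$ for each
$i\in S$. Jensen's inequality and \eqref{mom} give
$\Ev\int g^2dF^{\otimes u}\le1$. Apply \eqref{off} to each summand,
conditionally on $(Y_i)_{i\in S}$, and then use the triangle inequality. As
$r^{-u}=r^{-j}\prod r^{n_i}$ and $|S|\le j/2$, the bracket has norm at most
\[
\sqrt{j+1}\;r^{-j}\sum_{m\le\min(j/2,N)}\;\max_{|z|=r}\,|e^{-Nz}|\binom Nm q(r)^m\,|1+z|^{N-m}.
\]
By the binomial theorem each of these maxima is at most $H(r)^N$.
Optimizing over $r$ we obtain
\begin{equation}\label{term}
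\|V_j\|\le(j+1)^{3/2}B_j .
\end{equation}

To pass to remainders, let $1\le k\le M$ and $r_j=\rho(j/N)$. If
$M-k\le Nr_k$, then using the radius $r_j$ in $B_{j+1}$ gives
\[
B_{j+1}\le\frac{M-j}{Nr_j}\,B_j\le\frac{r_k}{r_j}\,B_j\qquad(k\le j\le M).
\]
The last ratio is at most $1$, and at most $1/2$ once $j\ge Ak$. Summing
\eqref{term} over $j\ge k$ gives $\|R_k\|\le Ck^{5/2}B_k$. If instead
$M-k>Nr_k$, then using the radius $r_k$ in $B_j$ shows that $B_j\le B_k$
for all $j\le k$, and in particular $B_k\ge1$. Since
$\|\theta^B_M(F_N)\|\le1$ by \eqref{mom}, summing \eqref{term} over $j<k$
gives the same bound. We have proved:

\begin{theorem}
Under \eqref{mom}, for all $M,N,k\ge1$,
\[
\Big\|\theta^B_M(F_N)-\sum_{j<k}V_j\Big\|\;\le\;Ck^{5/2}B_k
\;\le\;Ck^{5/2}\Big(\frac{4eM^2}{kN}\Big)^{k/2}.
\]
\end{theorem}

The case $k=M+1$, where $B_k=0$, is the theorem of Buja and Stuetzle at
$F_N$.

Next we show that $B_k$ cannot be improved, by applying the saddle point
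method for large powers (Flajolet and Sedgewick 2009, chap.~VIII) to
\eqref{tie}. Let $r=\rho(k/N)$. Let $z_0=r\omega$ be the maximizer in
\eqref{H} with nonnegative imaginary part, let $\eta=(1+z_0)/|1+z_0|$, and
put $h=h_{\eta,\omega}$. Then $|h(z)|\le H(|z|)$ everywhere, with equality
at $z_0$. The radial and angular derivatives of $\log|h(z)|-\log H(|z|)$
therefore vanish at $z_0$, which says that
$z_0h'(z_0)/h(z_0)=\kappa(r)=k/N$. Consequently
\[
\varphi(s)=e^{-\ii ks}\,\big(h(z_0e^{\ii s})/h(z_0)\big)^N
\quad\text{satisfies}\quad \varphi(0)=1,\quad\varphi'(0)=0 .
\]
Let $\lambda$ be the largest number in $(0,1]$ for which
\[
\tau:=\lambda\,\frac{M-k}{Nr}\le e^{-a_0},
\]
and take the statistic belonging to $h(\lambda z)$. By \eqref{tie} and
Cauchy's formula, $|R_k|=\lambda^kB_k\,|I|$ almost surely, where
\[
I=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(s)K(s)\,ds,\qquad
K(s)=\sum_{m=0}^{M-k}(M-k)_m\Big(\frac{\lambda\bar\omega e^{-\ii s}}{Nr}\Big)^m .
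\]
If $\lambda<1$, then $(M)_k\ge(M-k)^k$ and \eqref{const} give
$\lambda^kB_k\ge e^{-a_0k}H(r)^N\ge e^{a_0k}$. In all cases, therefore,
\begin{equation}\label{low}
|R_k|\ge\min\{B_k,e^{a_0k}\}\,|I| .
\end{equation}

We claim that $\sqrt k\,|I|\ge a$ for all large $k\le M$, provided that $k$
is even or $k\le4eM^2/N$. It suffices to show that every sequence of such
triples $(M,N,k)$ with $k\to\infty$ has a subsequence along which
$\sqrt k\,I$ has a nonzero limit. In this argument constants may depend on
the sequence. We may assume that $k$ has constant parity, that $\eta$
converges, that $\omega\to\omega_*$ and $\tau\to\tau_*$, and that $r$ and
$\beta:=Nr^3$ converge in $[0,\infty]$. The $m$-th summand of $K$ has
modulus at most $e^{-a_0m}$, and $Nr\ge ak\to\infty$. Hence $K$ is bounded
and
\[
K(s)\to\frac1{1-\tau_*\bar\omega_*e^{-\ii s}}\quad\text{uniformly in $s$.}
\]
There are three cases.

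{\em Case 1: $r$ has a limit in $(0,\infty)$.} Here $k\asymp N$. The first
two terms of the series for $q$ show that $|q(re^{\ii s})|\le q(r)-as^2$
for $|s|\le\pi$. Hence $|h(z_0e^{\ii s})|\le H(r)-as^2$, and
$|\varphi(s)|\le e^{-aks^2}$ on the whole interval. The functions $h$
converge locally uniformly, so near $0$ we have
$\log\varphi(s)=-k(\gamma+o(1))s^2+O(k|s|^3)$ for some $\gamma$, and the
preceding bound forces $\re\gamma>0$. Rescaling $s$ by $\sqrt k$, we get by
dominated convergence
\[
\sqrt k\,I\to\frac1{2\sqrt{\pi\gamma}\,(1-\tau_*\bar\omega_*)}\ne0 .
\]

{\em Case 2: $r\to\infty$.} Now $\eta=\omega=-1$ eventually, $k\sim2Nr$,
and
\[
h(z_0e^{\ii s})=-e^{2y}(1-2e^{-y}),\qquad y=re^{\ii s}.
\]
For $1\le|s|\le\pi$ the modulus is at most $3e^{2r\cos1}$, so
$|\varphi(s)|\le e^{-ak}$. For $|s|\le1$ we have
$(\log\varphi)''(s)=-k(e^{\ii s}+o(1))$ uniformly. Thus
$|\varphi(s)|\le e^{-aks^2}$ there, and the limit of Case~1 holds with
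$\gamma=1/2$.

{\em Case 3: $r\to0$.} In this case a second saddle point, near $-z_0$, may
contribute, and we must rule out cancellation. From $v(r)=1+O(r^2)$ we get
$\re z_0=O(r^2)$, so $\omega=\ii+O(r)$ and $\eta=1+O(r)$. Expanding
\eqref{h}, we find
\[
\log h(z_0w)=r^2w^2+O(r^3)\quad(|w|\le2),\qquad k=2Nr^2+O(\beta).
\]
By Cauchy's estimates the first relation may be differentiated on $|w|=1$.
Thus, uniformly in $s$,
\[
\log|\varphi(s)|=Nr^2(\cos2s-1+o(1)),\qquad
(\log\varphi)''(s)=-2k(e^{2\ii s}+o(1)),
\]
and $(\log\varphi)'(\pi)=O(\beta)$. Outside the arcs $|s|\le1/2$ and
$|s-\pi|\le1/2$ (modulo $2\pi$) the integrand is $O(e^{-ak})$. The first
arc is handled as before, with $\gamma=1$.

For the second arc, the coefficient of $w^3$ in $\log h(z_0w)$ is
\[
r^3\Big(\frac{\omega^3}3+\frac\eta6-\frac{\eta\omega}2\Big)=r^3\Big(\frac{1-5\ii}6+o(1)\Big),
\]
there is no linear term, and the higher terms total $O(r^4)$. Therefore
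$\varphi(\pi)=(-1)^k\exp\{-\beta(1-5\ii+o(1))/3\}$. Since $\beta/k\to0$, we
have eventually, for $|s|\le1/2$,
\[
|\varphi(\pi+s)|\le\exp(-\beta/4+C\beta|s|-aks^2)\le\exp(-\beta/5-aks^2/2).
\]
If $\beta\to\infty$, this arc contributes $o(k^{-1/2})$. If
$\beta\to\beta_*<\infty$, the linear term disappears on the scale
$k^{-1/2}$ and dominated convergence applies again. Altogether
\[
2\sqrt{\pi k}\;I\to\frac1{1+\ii\tau_*}+\frac{(-1)^ke^{-\beta_*(1-5\ii)/3}}{1-\ii\tau_*},
\]
the second fraction being $0$ if $\beta_*=\infty$. If $\beta_*>0$, the two
fractions have different moduli. If $\beta_*=0$, their sum is
$2/(1+\tau_*^2)$ for even $k$ and $-2\ii\tau_*/(1+\tau_*^2)$ for odd $k$.
For odd $k$ we assumed $k\le4eM^2/N$. This gives
$k/M\le\sqrt{4ek/N}\to0$ and $Nr\sim\sqrt{kN/2}\le\sqrt{2e}\,M$, whence
$\tau_*>0$. So the limit is never zero.

The claim is proved, and with \eqref{low} it yields:

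\begin{theorem}
There are absolute constants $a>0$ and $k_0$ with the following property.
Let $k_0\le k\le M$, and suppose that $k$ is even or $k\le4eM^2/N$. Then
there is a statistic with $|\theta|\le1$, depending on $M$, $N$ and $k$,
such that for every atomless $F$
\[
\Big|\theta^B_M(F_N)-\sum_{j<k}V_j\Big|\;\ge\;a\,k^{-1/2}\min\{B_k,\;e^{a_0k}\}
\quad\text{almost surely.}
\]
\end{theorem}

For these $k$, either Theorem~1 is sharp up to a factor $Ck^3$, uniformly
in $M$ and $N$, or the worst-case remainder is exponentially large in $k$.

\section{The Effective Length at the Empirical Distribution}

It remains to find where $B_k$ crosses $1$. Put $c=M/N$ and, for
$0\le x\le c$,
\[
\Phi_c(x)=\int_0^x\log\frac{c-s}{\rho(s)}\,ds,\qquad
\ell(c)=\max\{x\in[0,c]:\Phi_c(x)\ge0\}.
\]
The function $\Phi_c$ is strictly concave, with $\Phi_c(0)=0$ and
$\Phi_c'(0+)=\infty$, so $\ell(c)>0$. By \eqref{J} and \eqref{crude},
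$\Phi_c(x)\le(x/2)\log(4ec^2/x)$. Writing $\ell=\ell(c)$, we conclude that
\begin{equation}\label{kstar}
k^*:=N\ell\le\min\{M,\;4eM^2/N\}.
\end{equation}
Since $0\le\log m-\int_{m-1}^m\log s\,ds\le1/m$ for integers $m\ge1$,
definition \eqref{B} gives
\begin{equation}\label{stir}
0\le\log B_k-N\Phi_c(k/N)\le1+\log k\qquad(1\le k\le M).
\end{equation}

{\em Lengths above $k^*$.} If $\ell=c$, then $k^*=M$ and there is nothing
to prove. Otherwise $\Phi_c(\ell)=0$, and by \eqref{J} and \eqref{const}
\[
0\ge\ell\log(c-\ell)+\log H(\rho(\ell))-\ell\log\rho(\ell)\ge\ell\,\big(\Phi_c'(\ell)+2a_0\big).
\]
So the slope at the crossing is at most $-2a_0$, whatever $c$ is.
Concavity, \eqref{stir} and Theorem~1 give
\begin{equation}\label{decay}
\calE_k\le Ck^{7/2}e^{-2a_0(k-k^*)}\qquad(k>k^*).
\end{equation}
For $\eps\le1/2$ this is at most $\eps$ as soon as
$k\ge k^*+C\log((2+k^*)/\eps)$.

{\em Lengths below $k^*$.} For $s\le\ell/(2A)$ we have
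$\rho(s+\ell/2)\ge2\rho(s)$. Hence
\[
2\Phi_c(\ell/2)\ge2\Phi_c(\ell/2)-\Phi_c(\ell)
=\int_0^{\ell/2}\big(\Phi_c'(s)-\Phi_c'(s+\ell/2)\big)\,ds\ge\frac{\ell\log2}{2A}.
\]
By concavity $\Phi_c(x)\ge a\min(x,\ell-x)$ on $[0,\ell]$. In view of
\eqref{kstar}, Theorem~2 applies to both parities, and
\begin{equation}\label{blow}
\calE_k\ge a\,k^{-1/2}\exp\big(a\min\{k,\;k^*-k\}\big)\qquad(k_0\le k\le k^*).
\end{equation}
This exceeds $1$ for $k_1\le k\le k^*-C\log(2+k^*)$, where $k_1$ is a
suitable constant.

For $k<k_1$, take $F$ atomless and let $\theta$ be the indicator that at
least $k_1$ arguments are tied with some other argument. Then $\mu_j=0$ for
$j<k_1$, so $R_k=\theta^B_M(F_N)$. Form $k_1$ disjoint groups of
$m=\lfloor M/k_1\rfloor$ draws from the resample. Each group is free of
ties with probability at most $e^{-m(m-1)/(2N)}$, so
$R_k\ge1-k_1e^{-m(m-1)/(2N)}$. By \eqref{kstar} this exceeds $1/2$ once
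$k^*$ is large. Thus $L_\eps\ge k^*-C\log(2+k^*)$ for $\eps\le1/2$. For
bounded $k^*$ the same inequality holds trivially after enlarging $C$.

{\em The shape of $\ell$.} By \eqref{asy},
$\rho(s)=\sqrt{s/2}\,(1+O(\sqrt s))$ as $s\to0$. For $c\to0$ and
$x\le4ec^2$ it follows that
\[
\Phi_c(x)=\frac x2\Big(\log\frac{2ec^2}x+O(c)\Big),
\qquad\text{so}\qquad \ell(c)=2ec^2(1+O(c)).
\]
At the other end, $\ell(c)=c$ if and only if
\[
\Psi(c):=\Phi_c(c)=\int_0^c\log\frac s{\rho(s)}\,ds\ge0 .
\]
Here $s/\rho(s)$ is the value of $H'/H$ at $r=\rho(s)$. By \eqref{Hexp},
$H'/H$ starts at $0$, exceeds $1$ for $r\ge1$, and tends to $2$. It
increases on $(0,1]$, where the logarithmic derivative of $v(r)(e^r-1)$ is
\[
\frac{e^r}{e^r-1}-\frac{e^r-1}{\sqrt{q(r)^2+4}}>1-\frac{e-1}2>0 .
\]
So $\Psi$ first decreases and then increases, with $\Psi(c)/c\to\log2$, and
it has a unique positive zero $c^*$. Taking $r=2/3$ in \eqref{J} and using
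\eqref{small} gives $\Psi(1)=J(1)-1<-0.09$, so $c^*>1$.

Finally, if $c\ge c^*+\delta$, then $\Psi(c)\ge\delta'c$ with $\delta'>0$
depending only on $\delta$. Concavity and \eqref{stir} give
$B_k\ge e^{\delta'k}$ for every $k\le M$. The argument for lengths below
$k^*$, with $k_1$ now depending on $\delta$, then shows that $\calE_k>1/2$
for all $1\le k\le M$ once $M$ is large. Collecting these facts:

\begin{theorem}
For all $M,N\ge1$ and $0<\eps\le1/2$,
\[
\big|\,L_\eps(M,N)-N\ell(M/N)\,\big|\;\le\;C\log\frac{2+N\ell(M/N)}\eps .
\]
On the two sides of $k^*=N\ell(M/N)$ the worst-case remainder obeys
\eqref{decay} and \eqref{blow}. In particular, for fixed $\eps$:
\begin{itemize}
\item[(i)] If $M^2/N\to\infty$ and $M/N\to0$, then $L_\eps\sim2eM^2/N$.
\item[(ii)] If $N\to\infty$ and $M/N=c<c^*$, then $L_\eps/M\to\ell(c)/c<1$.
This includes the ordinary bootstrap, $M=N$.
\item[(iii)] If $\delta>0$, $M/N\ge c^*+\delta$ and $M\ge M_0(\delta)$,
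then $L_\eps=M+1$.
\end{itemize}
\end{theorem}

Solving the defining equations numerically gives $c^*\approx1.24$ and the
following values, which are not used in any proof:
\[
\begin{array}{l|ccccc}
\text{resampling ratio } c=M/N & 0.01&0.1&0.5&1&\ge c^*\\ \hline
\text{fraction of terms needed, }\ell(c)/c\ & 0.05&0.365&0.82&0.97&1
\end{array}
\]

Measured by effective length, the smoothing depends on $M$ more strongly
than \eqref{BS} suggests. In range (i), halving $M$ divides the length by
four. For $M=N^{0.6}$, about $2eN^{0.2}$ of the $N^{0.6}$ terms suffice for
every statistic. The transition is abrupt: with $1-\delta$ times that many
terms the error can be exponentially large in $M^2/N$, and with $1+\delta$
times that many it is exponentially small.

\section{The Effective Length Uniformly over Distributions}

Identity \eqref{BS} holds for every $G$, so we also ask for a short
expansion that is accurate everywhere. We now allow any short expansion,
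whether or not it is a truncation of \eqref{BS}. On a sample space of
$d\ge2$ points, the functionals with an exact von Mises expansion of length
$D+1$ are the polynomials of degree at most $D$ in the masses $G\{i\}$. Let
$D_\eps(M,d)$ be the least $D$ such that for every $|\theta|\le1$ some such
polynomial is within $\eps$ of $\theta^B_M(G)$ for all $G$. This setting
covers all reweightings of a fixed data set of size $d$. By \eqref{BS},
$D_\eps\le M$. Throughout, $0<\eps\le1/2$.

The model for our upper bound is the approximation of $t^M$ on $[-1,1]$ in
degree $O(\sqrt{M\log(1/\eps)})$ by Newman and Rivlin (1976), who truncate
a Chebyshev series. The new issue is the dependence on $d$. We write
probabilities as squared amplitudes, a device borrowed from the polynomial
method for quantum queries (Beals et al.\ 2001). The order $\sqrt{Md}$
occurs in that field for the different problem of preparing copies of a
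state (Hamoudi 2022).

{\em Upper bound.} For a unit vector $x\in\mathbb R^d$ let
$G_x\{i\}=x_i^2$ and $T(x)=x^{\otimes M}$. Then $|T(x)|=1$ and
\[
\theta^B_M(G_x)=\sum_{i_1,\ldots,i_M}\theta(i_1,\ldots,i_M)\,T(x)_{i_1\ldots i_M}^2 .
\]
Decompose $T=\sum_{j\le M}T_j$ coordinatewise into spherical harmonics of
degree $j$. Expand $t^M=\sum_jw_jP_j(t)$ in the Gegenbauer polynomials of
the sphere, normalized by $P_j(1)=1$. We use two classical facts (Atkinson
and Han 2012, chap.~2).

The first is that $P_j(x\cdot y)$ is a spherical harmonic of degree $j$ in
each variable. Projecting $T(x)\cdot T(y)=(x\cdot y)^M$ in both variables
and setting $y=x$, we find that for every $x$ the vectors $T_j(x)$ are
orthogonal and $|T_j(x)|^2=w_j$. In particular $w_j\ge0$.

The second is Laplace's formula $P_j(\cosh s)=\Ev(\cosh s+U\sinh s)^j$,
where $U$ is a coordinate of a uniform unit vector in $\mathbb R^n$,
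$n=d-1$. By convexity $\cosh s+U\sinh s\ge e^{sU}$, so
\[
\sum_jw_j\,\Ev e^{jsU}\le\cosh^Ms\le e^{Ms^2/2}.
\]
Put $s=t|Z|$, with $Z$ standard normal in $\mathbb R^n$ and independent of
$U$, and average. Since $|Z|U$ is standard normal,
\[
\sum_jw_j\,e^{t^2j^2/2}\le(1-Mt^2)^{-n/2}\qquad(Mt^2<1).
\]
Let $u=2\sqrt{\log(2/\eps)}$, $b=\sqrt n+u$, $D=\lfloor b\sqrt M\rfloor$,
and choose $1-Mt^2=n/b^2$. Then
\[
\sum_{j>D}w_j\le(1+u/\sqrt n)^n\,e^{-(b^2-n)/2}\le e^{-u^2/2}=\eps^2/4 .
\]
Replacing $T$ by $T'=\sum_{j\le D}T_j$ therefore changes $\theta^B_M(G_x)$
by at most $|T-T'|\,|T+T'|\le\eps$, and produces a polynomial of degree at
most $2D$ in $x$. Averaging it over all sign changes of the coordinates
preserves the error bound and leaves a polynomial of degree at most $D$ in
the masses $x_i^2$.

{\em The dependence on $d$ is necessary.} From now on $D=D_\eps(M,d)$.
Clearly $D\ge1$. We use a packing argument. Suppose $M\ge72^2$ and let
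$n=\min\{\lfloor d/2\rfloor,\lfloor M/72^2\rfloor\}$. Identify $2n$ sample
points with the vectors $\pm ne_i\in\mathbb R^n$, and for $y\in[-1,1]^n$
give them masses $(1\pm y_i)/(2n)$. The mean $\bar X$ of $M$ draws has
expectation $y$, and $\Ev|\bar X-y|^2\le n^2/M$. So
$|\bar X-y|<3n/\sqrt M$ with probability at least $8/9$.

Let $\mathcal Y$ be a maximal $6n/\sqrt M$-separated subset of the cube.
Balls of that radius around its points cover the cube, and the unit ball
has volume at most $(2\pi e/n)^{n/2}$. Hence
$|\mathcal Y|\ge(\sqrt{M/n}/13)^n$. Assign arbitrary signs to the points of
$\mathcal Y$, and let $\theta$ be the sign of a point nearest to $\bar X$.
At each $y\in\mathcal Y$, $\theta^B_M$ has the assigned sign and modulus at
least $7/9>\eps$. Polynomials of degree at most $D$ in $y$ thus realize all
sign patterns on $\mathcal Y$, which forces
\[
\Big(\frac{e(D+n)}n\Big)^n\ge\binom{D+n}n\ge|\mathcal Y| .
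\]
It follows that $D\ge\sqrt{Mn}/36-n\ge\sqrt{Mn}/72$. Together with $D\ge1$
for small $M$, this gives $D\ge a\min\{M,\sqrt{Md}\}$.

{\em The dependence on $\eps$ is necessary.} This part is the example of
Newman and Rivlin. Label two sample points $\pm1$ and let $\theta$ be the
product of its arguments. If $G$ lives on these points and has mean
$\cos\phi$, then $\theta^B_M(G)=f(\phi):=\cos^M\phi=\Ev e^{\ii S\phi}$,
where $S$ is a sum of $M$ independent fair signs. The de la Vall\'ee
Poussin operator $\mathcal V$ has norm at most $3$ on continuous periodic
functions. Its Fourier multipliers lie in $[0,1]$, equal $1$ up to
frequency $D$, and vanish from frequency $2D$ on. Therefore
\[
\mathbf P(|S|\ge2D)\le f(0)-\mathcal Vf(0)\le4\eps .
\]
If $D\le M/8$, the standard lower bound for binomial tails makes the left
side at least $ae^{-CD^2/M}$. We already know that $D^2\ge aM$, so
$\log(1/\eps)\le CD^2/M$. Hence $D\ge a\min\{M,\sqrt{M\log(1/\eps)}\}$.

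{\em Large sample spaces.} Let $d\ge4M^4$ and choose a prime $p$ with
$M^2<p\le2M^2$. Identify part of the sample space with $\mathbb F_p^2$, and
let $G_f$ be uniform on the graph of $f:\mathbb F_p\to\mathbb F_p$. Take
$f$ uniform among the polynomials of degree less than $M-1$, and put
$\tilde f(x)=f(x)+x^{M-1}$. As in Joffe (1974), the values of either random
function at any $M-1$ distinct points are independent and uniform. So
$\Ev G_f^{\otimes j}=\Ev G_{\tilde f}^{\otimes j}$ for $j<M$, and every
polynomial functional of degree less than $M$ has the same mean at $G_f$ as
at $G_{\tilde f}$.

Let $\theta=1$ if its arguments lie on the graph of a polynomial of degree
less than $M-1$, and $\theta=-1$ otherwise. Then $\theta^B_M(G_f)=1$. On
the other hand $M$ distinct points of the graph of $\tilde f$ give
$\theta=-1$, so $\theta^B_M(G_{\tilde f})\le-1+2\binom M2/p<0$. The gap
exceeds $2\eps$, and degree $M-1$ does not suffice. We arrive at:

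\begin{theorem}
For $M\ge1$, $d\ge2$ and $0<\eps\le1/2$,
\[
D_\eps(M,d)\le\sqrt{M(d-1)}+2\sqrt{M\log(2/\eps)},
\]
and, with absolute constants,
\[
D_\eps(M,d)\asymp\min\Big\{M,\;\sqrt{M\big(d+\log(1/\eps)\big)}\Big\}.
\]
If $d\ge4M^4$, then $D_\eps(M,d)=M$.
\end{theorem}

The last construction fits into any infinite sample space. There the length
$M+1$ cannot be lowered by even one term if accuracy is required at every
distribution. A shorter expansion thus needs some restriction on $G$, and
Theorems~3 and~4 give the gain from two natural ones: that $G$ is an
empirical measure drawn from $F$, or that it lives on $d$ given points.

\end{document}
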